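# Universal Speed Laws for Selecting D2D Mobile Relays under an Average Cost Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user selects among independently moving Device-to-Device (D2D) relays. After an initial discovery, it learns the location of a relay only by selecting it. It maximizes a long-run additive reward under an average cost budget. A relay of speed $v$ makes $v$ steps of a finite ergodic Markov chain per decision epoch. Numerical experiments have suggested that the reward decreases slowly with speed, and we determine how far this holds for the optimal reward $V(v)$. Suppose first that the cost of each relay does not depend on its location. For arbitrary mobility, the supremum of $V(v)/V(u)$ is exactly $u/\gcd(u,v)$. For reversible mobility, we prove that $V(v)\le(1+C(z^{1/8}+z))V(u)$, where $z=u/v$ and $C$ is an absolute constant. Hence a speed-up gains at most a universal factor, which tends to one for large speed-ups, whatever the number of relays, the number of locations or the mixing time. We characterize the attainable speed–reward curves on any finite range of speeds: up to closure for arbitrary mobility, and up to constant factors for reversible mobility. Location-dependent costs multiply $z$ by the largest cost ratio of a relay, and some such dependence is necessary. Exact monotonicity fails even for a lazy random walk on a $4\times4$ grid.

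## I. Introduction

User-to-network relaying lets a Master User (MU) reach the base station through nearby devices. Since these devices move, the MU must spend part of its budget on finding out where they are. Ibrahim, Assaad and Sayrac [1] model this as a constrained partially observable Markov decision process, and represent speed $v$ by replacing the mobility matrix $P$ with $P^v$. In their experiments, the throughput of a greedy policy falls slowly as $v$ grows. This paper asks whether the optimal reward obeys such a law in general. For arbitrary Markov mobility it does not, and the comparison of two speeds is governed by their greatest common divisor. For reversible mobility and bounded cost ratios it does, up to a factor that is independent of the mobility pattern. The proof converts any policy for one speed into a policy for another, without using the reward function.

## II. Concept and Related Work

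A fast relay makes location information stale, so it seems that slowing the relays down can only help. However, decisions are taken at fixed epochs. Changing the speed changes the points of a trajectory at which a relay can be observed and used. A good policy may rely on a long sequence of precisely timed observations, each of which determines the time of the next. An imitation at another speed makes a timing error at every observation, and these errors can accumulate.

We show that reversibility prevents this accumulation. Reversible mobility includes every random walk on an undirected weighted graph, and in particular the grid mobility of [1].

### A. Related Work

The problem is a restless bandit with an average constraint, as in Whittle's relaxation [2]. For two-state arms observed only when played, Guha, Munagala and Shi [3] give a constant-factor approximation, and Liu and Zhao [4] compute the Whittle index. Index policies for arms with more states are studied in [5], [6], and [7] is a recent survey. These works seek good policies for fixed dynamics. Our representation in Section IV is a multi-state form of the waiting-time linear program of [3].

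Other works relate the value to the dynamics. The authors of [8] analyze the throughput of myopic sensing on identical two-state channels. Krishnamurthy [9] compares optimal sampling costs for ordered transition matrices under monotonicity assumptions. Grünewälder and Khaleghi [10] bound the gain over the best fixed arm by a mixing coefficient, which describes the limit of very fast motion. The closest question is that of Pęski and Toikka [11], who characterize when one Markov operator is better than another in every zero-sum game with one informed player. Shaiderman and Solan [12] prove monotonicity of a prediction value in the number of observations. We know of no earlier multiplicative comparison between arbitrary speeds that is uniform over multi-state chains, rewards and budgets.

Several tools are borrowed. The maximal inequalities are due to Doob, Rota [13] and Stein [14], with Doob's $L\log L$ inequality in the form given in [15]. Lemma C.3 is in the spirit of the filling scheme [16]. Lemma C.4 rests on an identity for the Cramér–von Mises distance, and it plays symmetry against a linear order as in [17]. The weighted maximization in Lemma C.5 is the point-picking device of geometric analysis.

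### B. Contribution and Organization

Let $\kappa$ be the largest ratio between two costs of the same relay. The contributions are the following.

- **Arbitrary mobility.** For $\kappa=1$, the worst-case ratio $V(v)/V(u)$ is $u/\gcd(u,v)$. Up to closure, these inequalities are the only restrictions on a speed–reward curve (Theorem V.1).
- **Reversible mobility (main result).** We prove $V(v)\le(1+C(z^{1/8}+z))V(u)$ with $z=\kappa u/v$ (Theorem V.3).
- **Tightness.** We characterize the reversible unit-cost curves up to constant factors. We also show that exact monotonicity is false and that the dependence on $\kappa$ cannot be removed (Section VII).

Sections III and IV give the model and its representation by schedules. Section V contains the speed laws. Section VI extends them to periodic discovery, individual speeds and continuous time. Section VII gives the tightness results, and Section VIII concludes. The longer proofs are in the appendices. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

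## III. System Model

### A. Network Model

One MU has $K$ potential relays. A discovery at epoch $0$ reveals their locations. At every epoch $t\ge1$, the MU selects any subset of the relays, using its past observations and private randomization. It then observes the current locations of the selected relays only. The direct link can be treated as a relay with a single location.

### B. Mobility Model

Relay $i$ has a finite set of locations and a known irreducible aperiodic transition matrix $P_i$, with stationary law $\pi_i$. At speed $v\in\{1,2,\dots\}$, it moves according to $P_i^v$ between consecutive epochs. The relays start from their stationary laws. They move independently of each other and of the selections.

The mobility is *reversible* if $\pi_i(x)P_i(x,y)=\pi_i(y)P_i(y,x)$ for all $i,x,y$.

### C. Cost and Reward Model

Selecting relay $i$ at location $x$ earns $r_i(x)\ge0$ and costs $c_i(x)>0$. The reward $r(t)$ and cost $c(t)$ of epoch $t$ are the sums over the selected relays. We put
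$$\kappa=\max_i\ \max_{x,y}\ c_i(x)/c_i(y).$$
Thus $\kappa=1$ when each relay has its own fixed price.

## IV. Problem Formulation

For a budget $B>0$, the value at speed $v$ is
$$V(v,B)=\sup\Big\{\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,r(t)\ :\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,c(t)\le B\Big\},$$
where the supremum is over all policies. We write $V(v)$ when $B$ is fixed.

### A. Schedule Representation

Fix a relay, drop its index, and let $X_t$ be its location. For functions of the location, put
$$\langle f,g\rangle=\sum_x\pi(x)f(x)g(x),\qquad \|f\|=\sum_x\pi(x)|f(x)|.$$
Inequalities and suprema of functions are pointwise. The *density* of an event $E$ at epoch $t$ is the function $x\mapsto\Pr(E\mid X_t=x)$.

Let $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$ and $W=(P^*)^v$. If an event that is already decided has density $f$ at one epoch, it has density $Wf$ at the next. In the reversible case, $W=P^v$.

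**Definition IV.1.** A *$W$-schedule* is a sequence of nonnegative functions $(h_j)_{j\ge1}$ such that
$$\sum_jh_j=1,\qquad h_j\ge Wh_{j+1}.$$
Its *selection density* is $a=Wh_1$. The set $\mathcal A(v)$ consists of all $\eta a$, where $\eta\in[0,1]$ and $a$ is the selection density of a $(P^*)^v$-schedule.

Here $h_j$ is the density of the event that the next selection is $j$ epochs away. Write $H_j=h_1+\dots+h_j$, $H_0=0$ and $q_j=h_j-Wh_{j+1}\ge0$. Telescoping gives
$$h_j=\sum_{n\ge j}W^{n-j}q_n,\qquad a=\sum_nq_n=\sum_nW^nq_n,\qquad \|h_j\|\le\|h_1\|=\|a\|.\tag{1}$$
Also $WH_{j+1}=H_j+\sum_{n>j}q_n$, so that
$$H_j\le WH_{j+1}\le H_j+a.\tag{2}$$

**Lemma IV.2.** The set $\mathcal A(v)$ is compact and convex. Each $a\in\mathcal A(v)$ is the density of selection at every epoch $t\ge1$ under some policy that uses only this relay's observations. Conversely, under any policy, every limit point of the time-averaged density of selection lies in $\mathcal A(v)$. Consequently,
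$$V(v,B)=\max\Big\{\sum_i\langle a_i,r_i\rangle:\ a_i\in\mathcal A_i(v),\ \sum_i\langle a_i,c_i\rangle\le B\Big\}.\tag{3}$$

### B. Operations on Schedules

**Lemma IV.3.** Let $k\ge1$ and $d\ge0$ be integers.

1. *(Interleaving.)* $\mathcal A(kv)\subseteq\mathcal A(v)$.
2. *(Grouping.)* If $h$ is a $W$-schedule, then $(H_{d+jk})_{j\ge1}$ are the partial sums of a $W^k$-schedule. Its selection density is at least $\max(Wh_1,H_d)$ and has norm $\|H_{d+k}\|$.

*Proofs.* See Appendix A.

## V. Relay Selection Policies at Different Speeds

### A. Exact Law for Arbitrary Mobility

**Theorem V.1.** If $\kappa=1$, then for all speeds $u,v$,
$$V(v)\le\frac{u}{\gcd(u,v)}\,V(u).\tag{4}$$
The factor is the best possible for every pair $u,v$. More precisely, fix $N$. A vector $f\in\mathbb R_+^N$ is a limit of vectors $(V(1),\dots,V(N))$ of unit-cost networks if and only if $f(v)\le uf(u)/\gcd(u,v)$ for all $u,v\le N$.

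*Proof.* See Appendix B.

For example, speed $nu+1$ can be almost $u$ times better than speed $u$, however large $n$ is.

### B. Tracking Policy for Reversible Mobility

The next theorem is the core of the paper. Given a policy at speed $v$, it provides a policy on another time grid that observes the relay often enough to reproduce the given selections. It may miss an $\varepsilon$ fraction of them, but this loss does not accumulate over time.

**Theorem V.2.** Let $P$ be reversible, and let $h$ be a $P^v$-schedule with selection density $a$. For every integer $w\ge1$ and every $\varepsilon\in(0,1)$, there is $m\in\mathcal A(2w)$ such that
$$m\ge(1-\varepsilon)P^{v-2s}h_1\quad\text{for all integers }0\le s\le v/2,$$
$$\|m\|\le\Big(C\varepsilon^{-7}+\frac{2w}{v}\Big)\|a\|.$$

*Proof.* See Appendix C.

### C. Speed-Transfer Policy

#### 1) Algorithm

Given $h$, $\varepsilon$ and a target speed $u$, put $k=\lfloor v/(2u)\rfloor+1$. Take $m$ from Theorem V.2 with $w=ku$.

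> **Algorithm 1 (run at speed $2u$).**
>
> 1. On the epochs divisible by $k$, run the policy with density $m$. This policy ignores all other observations.
> 2. Suppose it selects the relay and sees location $x$. For each $s=1,\dots,k-1$, select the relay $s$ epochs later with probability $(1-\varepsilon)P^{v-2su}h_1(x)/m(x)$.
> 3. Make no other selections.

The probabilities are at most one by Theorem V.2, since $su\le v/2$.

#### 2) Performance Evaluation

**Theorem V.3.** Assume reversible mobility. For all speeds $u,v$, all $\varepsilon\in(0,1)$ and all $a\in\mathcal A(v)$, there is $a'\in\mathcal A(u)$ with
$$a'\ge(1-\varepsilon)a,\qquad \|a'-(1-\varepsilon)a\|\le C\varepsilon^{-7}\,\frac uv\,\|a\|.\tag{5}$$
Consequently, for all rewards and budgets,
$$V(v,B)\le\big(1+C(z^{1/8}+z)\big)\,V(u,B),\qquad z=\kappa u/v.\tag{6}$$

*Proof.* By scaling, assume $a=P^vh_1$ for a schedule $h$. From epoch $k$ on, Algorithm 1 selects with density $m$ at the epochs divisible by $k$. At the other epochs its density is
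$$P^{2su}\big[(1-\varepsilon)P^{v-2su}h_1\big]=(1-\varepsilon)a.$$
Its long-run density is therefore
$$a'=(1-\varepsilon)a+\frac{m-(1-\varepsilon)a}{k}.$$
Lemmas IV.2 and IV.3 give $a'\in\mathcal A(2u)\subseteq\mathcal A(u)$. The second term is nonnegative by Theorem V.2 with $s=0$. Its norm is at most $(C\varepsilon^{-7}/k+2u/v)\|a\|$. Since $1/k\le2u/v$, this proves (5).

Now apply (5) to each $a_i$ of an optimal solution of (3). The cost of each relay is multiplied by at most $1+C\varepsilon^{-7}z$. Dividing the new densities by this factor restores the budget, so
$$V(v,B)\le\frac{1+C\varepsilon^{-7}z}{1-\varepsilon}\,V(u,B).$$
The choice $\varepsilon=\frac12\min(1,z^{1/8})$ gives (6). ∎

For $\kappa=1$ and $u\le v$, applying (6) in both directions gives
$$\frac1C\cdot\frac uv\ V(u)\ \le\ V(v)\ \le\ \Big(1+C\big(\tfrac uv\big)^{1/8}\Big)V(u).\tag{7}$$
So the value is approximately decreasing, and up to a constant it decreases no faster than the inverse of the speed.

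## VI. Extension to Other Scenarios

### A. Periodic Discovery

In [1], discovery is repeated every $T$ epochs, and the expected cost of a period is limited to $C_{th}=TB$. Let $V_T(v,B)$ be the optimal undiscounted reward per epoch over one period. Let $\bar c=\sum_i\|c_i\|$ be the mean cost of selecting every relay once.

**Corollary VI.1.** Under their respective hypotheses, (4) and (6) hold for $V_T$ with the extra factor $1+\bar c/C_{th}$.

*Proof.* The policies of Lemma IV.2 have the same density at every epoch, so $V\le V_T$. Conversely, a $T$-epoch policy can be repeated forever if all relays are selected at the last epoch of each period. Together with scaling in (3), this gives
$$V_T(v,B)\le V(v,B+\bar c/T)\le(1+\bar c/C_{th})\,V(v,B).\qquad∎$$

### B. Individual and Real-Valued Speeds

The construction treats each relay separately. If relay $i$ changes speed from $u_i$ to $v_i$, then (6) holds with $z=\kappa\max_iu_i/v_i$.

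Theorem V.3 also holds for real speeds $u,v>0$ when the transition matrix is $e^{vG}$, with $G$ a finite irreducible reversible generator. If $u/v$ is rational, both matrices are powers of one reversible matrix. Otherwise, take $u_n\to u$ with $u_n/v$ rational, and pass to the limit in (5) using the conditions (8) of Appendix A.

## VII. Tightness Results

Call $f:\{1,\dots,N\}\to\mathbb R_+$ *regular* if $f(u)$ is nonincreasing and $uf(u)$ is nondecreasing.

**Theorem VII.1.** For reversible mobility and unit costs, $(V(1),\dots,V(N))$ is within an absolute constant factor of a regular function. Conversely, for every positive regular $f$, some unit-cost network of two-state relays satisfies $f/3\le V\le f$ on $\{1,\dots,N\}$.

For the next result, consider the grid mobility of [1] on $4\times4$ locations. The two coordinates move independently, each by $+1$ or $-1$ with probability $p$ for each direction. We take a coordinate to stay in place when its move would leave the grid. The experiments in [1] use $p=(1-\sqrt{0.7})/2$.

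**Theorem VII.2.** Let $0<p\le1/4$ and $u\ge3$. For one unit-cost relay with this mobility, there are a reward function and a budget such that $V(u+1)>V(u)$.

**Theorem VII.3.** For all $u,v$, the supremum of $V(v)/V(u)$ over reversible networks with unrestricted $\kappa$ is at least $u/\gcd(u,v)$.

*Proofs.* See Appendix D.

## VIII. Conclusion

With fixed relay prices, the effect of speed on optimal relay selection follows an exact arithmetic law for arbitrary mobility. Under reversibility it follows the approximate monotonicity law (7), uniformly over networks. The constant $C$ that the proof gives is large, and we do not claim that the exponent $1/8$ is optimal. The results concern expected cost budgets, as in [1]. They do not cover a hard limit on the number of relays selected in each epoch.

## Appendix A: Proof of Lemmas IV.2 and IV.3

**Compactness and convexity.** Suppose nonnegative functions $h_j$ satisfy
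$$H_j\le1,\qquad h_j\ge Wh_{j+1},\qquad H_j\le WH_{j+1}\qquad(j\ge1).\tag{8}$$
Then $H_\infty\le WH_\infty$. Both sides have the same $\pi$-mean, so they are equal, and irreducibility makes $H_\infty$ a constant $\eta\le1$. With (2), this shows that (8) describes exactly the schedules multiplied by some $\eta\in[0,1]$. The conditions (8) are preserved by convex combinations and pointwise limits. Hence $\mathcal A(v)$ is convex and compact.

**From a schedule to a policy.** With probability $1-\eta$, never select the relay. Otherwise, on seeing $x$ at discovery, set a timer to $j$ with probability $h_j(x)$. When the timer expires, select the relay, observe $x$, and reset the timer to $j$ with probability $q_j(x)/Wh_1(x)$.

By induction, the event that the timer equals $j$ at the end of an epoch has density $\eta(Wh_{j+1}+q_j)=\eta h_j$. The density of selection is therefore $\eta Wh_1$ at every epoch.

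**From a policy to a schedule.** Let $\tau_t\in\{1,2,\dots,\infty\}$ be the time from epoch $t$ to the next selection of the relay. It is determined by $X_0,\dots,X_t$, the full trajectories of the other relays, and the randomization. So if $\{\tau_t=j\}$ has density $f$ at epoch $t$, it has density $Wf$ at epoch $t+1$. Moreover,
$$\{\tau_t=j+1\}\subseteq\{\tau_{t+1}=j\},\qquad\{\tau_{t+1}\le j\}\subseteq\{\tau_t\le j+1\}.$$
Hence subsequential limits $h_j$ of the time-averaged densities of $\{\tau_t=j\}$ satisfy (8). The limiting density of selection is $Wh_1$. Formula (3) follows, since rewards and costs are additive.

**Interleaving.** At speed $v$, select the relay at epochs $1,\dots,k-1$. On each residue class modulo $k$, run a separate copy of the speed-$kv$ policy, treating the first observation in that class as its discovery. From epoch $k$ on, the density of selection is the given one. Now apply Lemma IV.2.

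**Grouping.** The schedule inequalities follow by summing $h_i\ge W^kh_{i+k}$ over blocks. By (2), the new selection density satisfies $W^kH_{d+k}\ge WH_{d+1}\ge\max(Wh_1,H_d)$. ∎

## Appendix B: Proof of Theorem V.1

Let $k=u/\gcd(u,v)$. By interleaving, each $a\in\mathcal A(v)$ lies in $\mathcal A(\gcd(u,v))$. Grouping with $d=0$ gives $a'\in\mathcal A(u)$ with $a'\ge a$ and $\|a'\|\le k\|a\|$. Using $a'/k$ in (3) proves (4).

For the converse, define the *efficiency* of relay $i$ by
$$E_i(u)=\sup\{\langle a,r_i\rangle/\langle a,c_i\rangle:\ 0\ne a\in\mathcal A_i(u)\}.$$
Since densities can be scaled down, (3) gives
$$\lim_{B\to0}V(u,B)/B=\max_iE_i(u).\tag{9}$$

**Construction.** Fix $v\le N$. Put $L=N!$, and choose $n>Lv$ coprime to $v$. From a hub, the relay runs a deterministic lap back to the hub. With probability $p$ it takes a *lucky* lap of $n+1$ steps. Otherwise it takes a separate *ordinary* lap of $n$ steps. This chain is irreducible and aperiodic.

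Costs are $1$. The reward is $1$ at positions $1,1+v,\dots,1+(L-1)v$ of the lucky lap, and $0$ elsewhere. Call positions $1,\dots,1+(L-1)v$ of either lap its *window*.

**Upper bound at speed $u\le N$.** Whether and when a first selection occurs in the window of a given lap is independent of the type of that lap. At most $L\gcd(u,v)/u$ rewarding positions of a lap fall on decision epochs. Charge the reward of each lap to the first selection in its window. This gives
$$E(u)\le pL\gcd(u,v)/u.$$

**Lower bound at speed $v$.** After seeing a rewarding position other than the last, select at the next epoch, which earns $1$. After any other observation, make a *trial*: select at the first later epoch at which the relay would be in position $1$ if all laps not yet begun were ordinary.

As $\gcd(n,v)=1$, a trial aims at one of the next $v$ laps. It therefore finds position $1$ of a lucky lap with probability at least $p(1-p)^{v-1}$. With the selections that follow it, a trial earns at least $R=pL(1-p)^{v-1}$ on average. Every selection that is not a trial earns $1$. Hence $E(v)\ge R/(1+R)$, and $E(v)/(pL)\to1$ as $p\to0$. With (9), this proves that the factor in (4) is the best possible.

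**Arbitrary curves.** Given $f$, take one such relay for each $v\le N$, and multiply its reward by $f(v)/(pL)$. At speed $u$, relay $v$ has efficiency at most $f(v)\gcd(u,v)/u\le f(u)$, while the efficiency of relay $u$ tends to $f(u)$. Choose $p$ and then $B$ small, and divide all rewards by $B$. By (9), the resulting curve is arbitrarily close to $f$. ∎

## Appendix C: Proof of Theorem V.2

In this appendix $P$ is reversible, $Q=P^2$ and $W=Q^v$. Let $(X,Y)$ have law $\pi(x)W(x,y)$; this pair is exchangeable. For $b\ge0$, define
$$D(b)=\langle b,\log b\rangle-\langle Wb,\log Wb\rangle,\qquad\Delta(b)=\mathbb E|b(X)-b(Y)|.$$

The plan is to average the given schedule over time offsets, and then to keep the relay selected wherever the averaged schedule would be late. An entropy bound shows that if this repair is expensive, its density is nearly constant along trajectories. An order argument shows that lateness cannot persist in that situation.

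### Step 1: Standard inequalities

**Lemma C.1.** For $b\ge0$:

1. $\|(\sup_{n\ge0}Q^n\sqrt b)^2\|\le4\|b\|$.
2. $\|\max_{0\le\theta\le v}Q^\theta b\|\le2(\|b\|+D(b))$.
3. $\Delta(b)\le\sqrt{2\|b\|D(b)}+\|Wb-b\|$.

*Proof.* Let $(Z_n)$ be a stationary $P$-chain, and put $N_n=P^nb(Z_n)$. By reversibility, $N_n=\mathbb E[b(Z_0)\mid Z_n,Z_{n+1},\dots]$, so $(N_n)$ is a reverse martingale. Also $Q^nb(Z_0)=\mathbb E[N_n\mid Z_0]$. Doob's $L^2$ inequality, with $\sqrt b$ in place of $b$, gives part 1.

Note that $D(b)=\mathbb E[N_0\log(N_0/N_{2v})]$. Put $N^*=\max_{n\le2v}N_n$. Doob's maximal inequality gives
$$y\Pr(N^*>y\ge N_{2v})\le\mathbb E[N_0;\ N^*>y\ge N_{2v}].$$
Divide by $y$, integrate over $y>0$, and use $N_0\log(N^*/N_0)\le N^*/e$. This gives
$$\mathbb EN^*-\|b\|\le\mathbb E[N_0\log(N^*/N_{2v})]\le D(b)+\mathbb EN^*/e,$$
which proves part 2. Pinsker's inequality gives $\mathbb E|N_0-N_{2v}|\le\sqrt{2\|b\|D(b)}$. Part 3 follows by the triangle inequality. ∎

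### Step 2: An entropy bound

The quantity $\|h_2\|$ is the rate at which a schedule interrupts a run of selections. The next lemma bounds $D(h_1)$ by this rate, up to a logarithm.

**Lemma C.2.** Let $h$ be a $W$-schedule and $b=h_1$. If $\rho>0$ and $\|h_2\|\le\rho\le\|b\|$, then
$$\|Wb-b\|\le2\rho,\qquad D(b)\le\rho\log(4e\|b\|/\rho).$$

*Proof.* Put $\mu=\sum_{j\ge2}q_j$ and $\nu=\sum_{j\ge2}W^{j-1}q_j$. By (1),
$$b=q_1+\nu,\qquad Wb=q_1+\mu,\qquad\sigma:=\|\mu\|=\|\nu\|=\|h_2\|.$$
This gives the first claim, and also the second if $\sigma=0$.

The function $\psi(y)=y\log y$ is convex and superadditive. Hence
$$\psi(b)-\psi(q_1)\le\nu(1+\log b),\qquad\psi(Wb)-\psi(q_1)\ge\psi(\mu).$$
Let $f=(\sup_nW^n\sqrt b)^2$. Self-adjointness and Jensen's inequality give
$$\langle\nu,\log b\rangle=\sum_{j\ge2}\langle q_j,W^{j-1}\log b\rangle\le\langle\mu,\log f\rangle.$$
These terms are finite because $b\ge\nu$. By Jensen's inequality again and Lemma C.1(1),
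$$D(b)\le\sigma+\langle\mu,\log(f/\mu)\rangle\le\sigma\log(4e\|b\|/\sigma).$$
The right side increases with $\sigma$ on $(0,\|b\|]$. ∎

### Step 3: Repairing a schedule

The next lemma enforces deadlines by prolonging runs of selections, without adding interruptions.

**Lemma C.3.** Let $U$ be a power of $P$, and let $h$ be a $U$-schedule. Let $F_j\le1$ satisfy $F_j\le UF_{j+1}$ for $j\ge1$, and put $g=\sup_j(F_j-H_j)^+$. Then there is a $U$-schedule $h'$ with
$$h'_1=h_1+g,\qquad h'_j\le h_j\ \ (j\ge2),\qquad H'_j\ge F_j\ \ (j\ge1).$$

*Proof.* Call $(y_j)_{j\ge2}$ *admissible* if $0\le y_j\le h_j$ for $j\ge2$ and $\sum_{i>j}y_i\le1-F_j$ for $j\ge1$. Splitting the sum after index $j$ shows that every admissible sequence has total $\sum_{i\ge2}y_i\le1-h_1-g$.

Every admissible sequence can be increased to one that attains this total. At each location, raise $y_2,y_3,\dots$ in turn as far as the constraints allow. If this gives $y_i=h_i$ for all $i$, the total is $1-h_1$. Otherwise, let $i$ be the first index with $y_i<h_i$. Then the tail constraint is tight for some $j<i$, and the total equals
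$$(H_j-h_1)+(1-F_j)\ge1-h_1-g.$$

If $y$ is admissible, so is its shift $(Uy_{j+1})_{j\ge2}$, because $Uh_{j+1}\le h_j$ and $U(1-F_{j+1})\le1-F_j$.

Start from zero, and alternately increase and shift. Take a pointwise limit point $y$ of the Cesàro averages of the increased sequences. Each increased sequence dominates the shift of the previous one, so $y_j\ge Uy_{j+1}$. By dominated convergence, $y$ is admissible and has total $1-h_1-g$.

Set $h'_1=h_1+g$ and $h'_j=y_j$ for $j\ge2$. The remaining schedule inequality is $h'_1\ge h_1\ge Uh_2\ge Uh'_2$. The tail constraints give $H'_j\ge F_j$. ∎

### Step 4: An order inequality

Let $A=\frac1v\sum_{\theta=0}^{v-1}Q^\theta$ be the average over time offsets.

**Lemma C.4.** Let $h$ be a $W$-schedule and $\rho=\|h_1\|$. For every function $\beta\ge0$,
$$\Big\|\sup_j\big(\min(H_j,\beta)-AH_j\big)^+\Big\|\le2\|\beta\|^{2/3}\big(6\rho+9\Delta(\beta)\big)^{1/3}+2\Delta(\beta).$$

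*Proof.* Replacing $\beta$ by $\min(\beta,1)$ leaves the left side unchanged and does not increase the right side. So assume $\beta\le1$, and write $\Delta=\Delta(\beta)$.

*An identity.* For continuous distribution functions $F,G$ on $[0,\infty)$ that vanish at $0$, put
$$I(F,G)=\int(1-F)(G-F)\,dF.$$
Since $\int(1-F)\,dF=\frac12$, we have $|I|\le\frac12$. Let $S=G-F$ and $M=(F+G)/2$. Integration by parts and $dM\ge|dS|/2$ give
$$I(F,G)+I(G,F)=-\int S\,d[S(1-M)]=\frac12\int S^2\,dM\ge\frac14\int S^2\,|dS|\ge\frac16\sup|S|^3.\tag{10}$$
The last step holds because $S$ vanishes at both ends.

*Normalized profiles.* For each location $x$, set $\Phi^x(0)=0$ and $\Phi^x(j)=\min(H_j(x)/\beta(x),1)$ for $j\ge1$, with value $1$ if $\beta(x)=0$. Interpolate linearly to obtain a continuous distribution function.

If $\beta(x)>0$, then for every $y$,
$$\beta(x)\Phi^y(j)\le H_j(y)+|\beta(x)-\beta(y)|.$$
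By (2), $WH_j\le H_j+Wh_1$. Hence
$$\beta(X)\,\mathbb E[\Phi^Y(j)-\Phi^X(j)\mid X]\le Wh_1(X)+\mathbb E\big[|\beta(X)-\beta(Y)|\ \big|\ X\big].$$
Indeed, if $\Phi^X(j)<1$ then $\beta(X)\Phi^X(j)=H_j(X)$, and otherwise the left side is nonpositive. The inequality extends to real $j$ by interpolation. Integrating against $(1-\Phi^X)\,d\Phi^X$ gives
$$\mathbb E[\beta(X)I(\Phi^X,\Phi^Y)]\le(\rho+\Delta)/2.$$
By exchangeability and $|I|\le\frac12$,
$$\mathbb E[\beta(X)I(\Phi^Y,\Phi^X)]\le(\rho+\Delta)/2+\Delta/2.$$
Put $\omega=\sup|\Phi^X-\Phi^Y|$. Then (10) yields $\mathbb E[\beta(X)\omega^3]\le6\rho+9\Delta$.

Let $\Gamma_j=\min(H_j,\beta)$, so that $\Gamma_j(x)=\beta(x)\Phi^x(j)$. By Hölder's inequality,
$$\mathbb E\sup_j|\Gamma_j(X)-\Gamma_j(Y)|\le\mathbb E[\beta(X)\omega]+\Delta\le\|\beta\|^{2/3}(6\rho+9\Delta)^{1/3}+\Delta.\tag{11}$$

*Shorter time lags.* Fix $0\le\theta<v$. From a common point with law $\pi$, run three independent $P$-chains for $\theta$, $\theta$ and $2v-\theta$ steps. Call their endpoints $X$, $X'$ and $Y$. By reversibility, $(X,Y)$ and $(X',Y)$ are stationary $W$-steps, and $(X,X')$ is a stationary $Q^\theta$-step. So $\mathbb E\sup_j|\Gamma_j(X)-\Gamma_j(X')|$ is at most twice the right side of (11). Average over $\theta$ and use $AH_j\ge A\Gamma_j$. ∎

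### Step 5: The repair is cheap

**Lemma C.5.** Let $h$ be a $W$-schedule and $\rho=\|h_1\|$. For $0\le\alpha\le1$, put
$$g_\alpha=\sup_j(\alpha H_j-AH_j)^+,\qquad b_\alpha=Ah_1+g_\alpha.$$
Then $D(b_\alpha)\le4\|b_\alpha\|$, and $\|b_\alpha\|\le C(1-\alpha)^{-7}\rho$ for $\alpha<1$.

*Proof.* Since $A$ commutes with $W$, the sequence $(Ah_j)$ is a $W$-schedule. Apply Lemma C.3 to it with $F_j=\alpha H_j$, which is allowed by (2). We obtain a schedule whose first term is $b_\alpha$ and whose second term has norm at most $\rho$.

Put $\lambda=\|b_\alpha\|/\rho\ge1$. Lemma C.2 gives $D(b_\alpha)\le\rho\log(4e\lambda)\le4\|b_\alpha\|$. With Lemma C.1(3), it also gives
$$\rho+\Delta(b_\alpha)\le\rho\Big(3+\sqrt{2\lambda\log(4e\lambda)}\Big)\le C\|b_\alpha\|\lambda^{-3/7}.\tag{12}$$

The function $\alpha\mapsto(1-\alpha)^7\|g_\alpha\|$ is continuous on $[0,1]$. It suffices to bound its maximum by $C\rho$, and we may assume that this maximum is positive. From now on let $\alpha<1$ be a maximizer, and write $\delta=1-\alpha$, $g=g_\alpha$ and $b=b_\alpha$.

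Where $g(x)>0$, the supremum defining $g(x)$ is attained at some index $J(x)$, because $\alpha H_j-AH_j\to\alpha-1<0$. Put $\ell(x)=H_{J(x)}(x)$ there, and $\ell=0$ elsewhere. For $0<s<\delta$ we have $g_{\alpha+s}\ge g+s\ell$. Maximality gives
$$(\delta-s)^7(\|g\|+s\|\ell\|)\le\delta^7\|g\|.$$
Letting $s\to0$, we get $\|\ell\|\le7\|g\|/\delta$.

Let $\Lambda=14/\delta$. The locations with $\ell>\Lambda g$ contribute at most $\|\ell\|/\Lambda\le\|g\|/2$ to $\|g\|$. At every other location with $g>0$, we have $H_J\le\Lambda b$, and so
$$\min(H_J,\Lambda b)-AH_J=H_J-AH_J\ge g.$$
Lemma C.4 with $\beta=\Lambda b$, together with (12) and $\Lambda\ge1$, now gives
$$\|g\|/2\le C\Lambda\|b\|\lambda^{-1/7}.$$
If $\|g\|\le\rho$, we are done. Otherwise $\|b\|=\rho+\|g\|\le2\|g\|$, so $\delta^7\lambda\le C$. Hence $\delta^7\|g\|\le\delta^7\lambda\rho\le C\rho$. ∎

### Step 6: Construction of the tracking policy

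Denote the $P^v$-schedule of Theorem V.2 by $h^0$. Group it with $d=0$ and $k=2$ to obtain a $W$-schedule $h$ with $h_1=h_1^0+h_2^0$. Then $\rho=\|h_1\|\le2\|a\|$. By (2), $h_1^0\le P^vh_1$, and therefore $P^{v-2s}h_1^0\le Q^{v-s}h_1$.

Put $\alpha=1-\varepsilon$. It suffices to find $m\in\mathcal A(2w)$ with
$$m\ge\alpha Q^\theta h_1\quad(0\le\theta\le v),\qquad\|m\|\le(C\varepsilon^{-7}+w/v)\rho.\tag{13}$$

Write each integer $n\ge1$ uniquely as $n=jv-\theta$, with $j\ge1$ and $0\le\theta<v$. Define
$$f_n=\tfrac1vQ^\theta h_j,\qquad F_n=\alpha Q^\theta H_j.$$
Then $f_n\ge Qf_{n+1}$ and $F_n\le QF_{n+1}$. These are equalities when $\theta\ge1$. When $\theta=0$, they follow from $h_j\ge Wh_{j+1}$ and (2). Also $\sum_{i\le jv}f_i=AH_j$ and $\|f_n\|\le\rho/v$. In particular, $f$ is a $Q$-schedule.

Let $b=b_\alpha$ be as in Lemma C.5. For $n=jv-\theta$,
$$F_n\le Q^\theta(g_\alpha+AH_j)=Q^\theta b+\sum_{i=v+1}^{jv}Q^\theta f_i\le Q^\theta b+\sum_{i=1}^nf_i,$$
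where we used $Q^\theta f_i\le f_{i-\theta}$. Lemma C.3 with $U=Q$ therefore gives a $Q$-schedule $h'$ with
$$h'_1\le f_1+\max_{0\le\theta<v}Q^\theta b,\qquad h'_n\le f_n\ \ (n\ge2),\qquad H'_n\ge F_n.$$

Group $h'$ with $d=v$ and $k=w$, and let $m\in\mathcal A(2w)$ be the resulting selection density. By Lemma IV.3,
$$m\ge Qh'_1\ge QF_1=\alpha Q^vh_1,\qquad m\ge H'_v\ge F_{v-\theta}=\alpha Q^\theta h_1\quad(0\le\theta<v).$$
Finally, Lemmas C.1(2) and C.5 give
$$\|m\|=\|H'_{v+w}\|\le10\|b\|+\frac{v+w}{v}\rho\le\Big(C\varepsilon^{-7}+\frac wv\Big)\rho.$$
This proves (13) and Theorem V.2. ∎

## Appendix D: Proof of Theorems VII.1–VII.3

### Proof of Theorem VII.1

The function $f(u)=\max_{v\le N}V(v)\min(1,v/u)$ is regular. By (6), $V\le f\le CV$.

For the converse, fix $v$ and a small $p>0$. Take a relay with a good state of reward $1$ and a bad state of reward $0$. Let $\pi(\text{good})=p$ and $P(\text{good},\text{bad})=p/v$. The second eigenvalue is positive, so both switching probabilities increase with the time lag.

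At speed $u$, a selection in the good state is followed by one in the bad state with probability at least $P^u(\text{good},\text{bad})$. The reverse probability is at most $p$. By (1), the frequencies of these two transitions are equal. Therefore
$$E(u)=\frac{p}{p+P^u(\text{good},\text{bad})},$$
where the supremum is approached by waiting one epoch after the good state and a long time after the bad state. As $p\to0$, this tends to $v/(v+u)$.

Take one such relay for each $v\le N$, with its reward multiplied by $f(v)$. For positive regular $f$,
$$\frac{f(u)}2\le\max_v\frac{vf(v)}{v+u}<f(u).$$
Conclude by (9), choosing $p$ and then $B$ small and dividing the rewards by $B$. ∎

### Proof of Theorem VII.2

Let $P_1$ be the walk of one coordinate, so that $P=P_1\otimes P_1$. The matrix $P_1$ is symmetric, with eigenvalues $1-2p(1-\cos(k\pi/4))>0$ for $k=0,\dots,3$. Hence $P$ is invertible. All entries of $P^u$ are positive for $u\ge3$.

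Let $w_{ij}=P_1^{u+1}(i,j)$. We first show that $w_{11}>w_{22}$. The matrix $P_1$ preserves the functions of the form $(y+d,\,y,\,-y,\,-y-d)$, and acts on them by
$$(d,y)\mapsto\big((1-2p)d+2py,\ pd+(1-2p)y\big).$$
Start from $\mathbf 1_{\{1,2\}}-\frac12$, that is, from $(d,y)=(0,\frac12)$. Then $d$ is positive after every step. After $u+1$ steps it equals $(w_{11}+w_{12})-(w_{21}+w_{22})=w_{11}-w_{22}$.

Let $\phi$ equal $\phi_1$ on column 1, $\phi_2$ on column 2 and zero elsewhere, where
$$(1+w_{11})\phi_1+w_{12}\phi_2=1=w_{12}\phi_1+(1+w_{22})\phi_2.$$
Solving this system gives $0<\phi_1<\phi_2<1$. The sequence $(1-\phi,\phi,0,\dots)$ is a $P^{u+1}$-schedule. Its selection density $a=1-P^{u+1}\phi$ equals $\phi_1$ on column 1.

Suppose that $a=\eta P^uh_1$ for a $P^u$-schedule $h$. Invertibility gives $1-\eta h_1=P\phi$. This function vanishes on column 4, so $\eta=1$ and $h_2=0$ on that column. Since $h_2\ge P^uh_3$ and $P^u$ is positive, $h_3=0$. Hence $h_j=0$ for all $j\ge3$.

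By (1), $P\phi=h_2=q_2\le a$. On column 1 this reads $(1-p)\phi_1+p\phi_2\le\phi_1$, a contradiction. Thus $a\notin\mathcal A(u)$.

Since $\mathcal A(u)$ is compact and convex, some $f$ satisfies $\langle f,a\rangle>\max_{a'\in\mathcal A(u)}\langle f,a'\rangle$. Take $r=f+\max_x|f(x)|$ and $B=\|a\|$. Then (3) gives $V(u+1)\ge\langle r,a\rangle>V(u)$. ∎

### Proof of Theorem VII.3

**Construction.** The locations form a rooted tree. A trunk at depths $0,\dots,2v-1$ splits into a lucky path and an ordinary path. Each path has one vertex at every depth from $2v$ to $L=(u+1)v$. The relay moves to each child with probability $p$, and otherwise to its parent. The root is its own parent. This chain is reversible, irreducible and aperiodic.

Set $\pi(x)r(x)=1$ at the $u$ lucky vertices whose depth is divisible by $v$, and $r=0$ elsewhere. For a fixed $\xi>0$, set $\pi(x)c(x)=\xi+\mathbf 1\{x\text{ is ordinary}\}$.

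Let $P_0f(x)=f(\text{parent of }x)$. As $p\to0$, we have $P^n\to P_0^n$ uniformly in $n$, because every row of $P^L$ tends to the point mass at the root. Efficiency is unchanged by scaling, so we normalize densities by $\sum_xa(x)=1$. Then $\langle a,c\rangle\ge\xi$.

**Speed $u$.** By (1), $a=\sum_nq_n=\sum_nP_0^{un}q_n+o(1)$, uniformly over schedules. For a vertex at depth $d\ge2v$, let $f(d)$ be the part of the last sum that comes from trunk vertices. It is the same on both paths. The ordinary path gives $\langle a,c\rangle\ge\sum_df(d)-o(1)$.

Now sum the equation over the lucky vertices at depths $d,d-u,d-2u,\dots$. The terms that come from lucky vertices total at most the sum of $a$ over the lucky vertices at depths $d-u,d-2u,\dots$. Hence the value of $a$ at the lucky vertex of depth $d$ is at most $\sum_{d'\equiv d\ (\mathrm{mod}\ u)}f(d')+o(1)$.

Each residue class modulo $u$ contains at most $\gcd(u,v)$ rewarding depths. So $E(u)\le\gcd(u,v)+o(1)$.

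**Speed $v$.** Let $\Omega$ be the set of trunk and lucky vertices whose depth is divisible by $v$. Wait one epoch after an observation in $\Omega$, and $L$ epochs after any other. A stationary law of the chain of observed locations gives an attainable density with
$$a=P^v(a\mathbf 1_\Omega)+P^{vL}(a\mathbf 1_{\Omega^c}).$$
The root lies in $\Omega$, so every limit point as $p\to0$ satisfies $a=P_0^v(a\mathbf 1_\Omega)$. Such a function takes one common value at depths $0,\dots,v$, at the rewarding vertices and at the first ordinary vertex. It vanishes elsewhere. Hence
$$\liminf_{p\to0}E(v)\ge\frac{u}{1+\xi(u+v+2)}.$$
Let $\xi\to0$ and apply (9). ∎
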